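# Ergodicity of Degenerating Stochastic Matrices Under Arbitrary Switching: Undecidability With Two Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how far the ergodicity approach to stochastic approximation for consensus can be extended. We consider weight matrices $I+a_tB_{\sigma_t}+b_tC$, where $B_{\sigma_t}$ switches arbitrarily in a finite set. The step sizes are fixed and computable, with $0<b_t\le a_t\le 1/4$, $\sum a_t=\infty$ and $b_t/a_t$ non-increasing. We determine exactly when ergodicity of the backward products can be decided from the matrices. A spanning tree test decides it if $\sum b_t<\infty$, or if $\sum a_t(b_t/a_t)^k=\infty$ for every $k$. In all other cases the problem is $\Pi^0_2$-complete, and so strictly harder than the halting problem. This holds for a fixed large number of agents, two modes on fixed digraphs, and a symmetric $C$ whose graph is a tree. For a single step size of order $t^{-\gamma}$, $1/2<\gamma<1$, and joint connectivity intervals of length $O(t^\kappa)$, the corresponding problem is undecidable exactly when $0<\kappa\le1-\gamma$. With square summable step sizes and independent zero mean noise of bounded variance, the results also apply to mean square consensus.**

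***Index Terms*—Backward product, consensus, ergodicity, probabilistic automaton, stochastic approximation, switching topology, undecidability.**

## I. Introduction

Agents that average noisy measurements of their neighbors can attenuate the noise by a decreasing step size. The weight matrices then converge to the identity, and the classical theorems on products of stochastic matrices no longer apply. Huang [10] called such matrices degenerating and showed that, for noise of summable variance, mean square consensus is equivalent to ergodicity of their backward products. He proved ergodicity without double stochasticity under two structural conditions. The first, compatibility, requires the links that connect the network to have weights of the same order as the largest off-diagonal weights. The second is joint connectivity over intervals of bounded length, and its relaxation is proposed in [10] as future work.

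Sufficient conditions beyond this setting are known. For doubly stochastic weights with diagonal entries bounded away from zero, ergodicity is equivalent to infinite flow across every cut [18]. Growing connectivity intervals are treated in [4] for balanced networks, and slowly diverging weight ratios in [11]. Without switching, chains with rare transitions of several orders can be analyzed by graph algorithms [19].

For matrices that do not degenerate, there is a complete answer. By the work of Wolfowitz [21] and Paz [14], the zero patterns of a finite set of stochastic matrices determine, by a finite test, whether all their backward products are ergodic. Blondel and Olshevsky [1] gave a combinatorial criterion and proved the problem NP-hard; see [5] for further algorithms.

It is natural to seek a counterpart for degenerating matrices. The simplest model that violates compatibility has two step sizes:

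$$X_{t+1}=M_tX_t,\qquad M_t=I+a_tB_{\sigma_t}+b_tC,\qquad t\ge0. \tag{1}$$

Here $B_{\sigma_t}$ describes strong links, which switch, and $C$ describes weak links, which are always present. The following example shows that zero patterns no longer suffice.

*Example:* Let $E_{ij}$ be the $5\times5$ matrix with $1$ at $(i,j)$, $-1$ at $(i,i)$ and zeros elsewhere. For $\alpha\in(0,1]$, take

$$B_0=\tfrac12(E_{23}+E_{24}),\quad B_1=\alpha E_{32}+\tfrac12E_{42},\quad B_2=E_{31}+E_{45},$$
$$C=E_{12}+E_{25}+E_{35}+E_{45},\quad a_t=\tfrac14(t+1)^{-3/4},\quad b_t=\tfrac14(t+1)^{-1}.$$

Agent 5 is a leader and is the root of a spanning tree at all times. Yet the backward products are ergodic for every switching sequence if and only if $\alpha\ge1/2$. The proof is in Appendix C. ♢

We show that in general no algorithm can replace the zero pattern test. Undecidability is known for boundedness of matrix products [2] and, recently, for uniform stability of continuous time switched systems [20]. Those results do not cover our problem, since products of stochastic matrices are always bounded and their ergodicity is decidable when the gains are constant. To our knowledge, the previous lower bounds for ergodicity of stochastic matrices under arbitrary switching concern only the running time of decision procedures.

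Our construction uses ideas from probabilistic automata. Freivalds' equality test [8] was used by Condon and Lipton [6] to check counter machines. The amplification step, like the example above, is adapted from Gimbert and Oualhadj [9]. Rote [16] gives an account of these techniques and uses a universal machine to fix the automaton. Convergence speeds of acceptance probabilities are studied in [7], and completeness results at the second level of the arithmetical hierarchy for automata on infinite words appear in [3].

Three further ingredients are needed here. The first is an automaton whose error either decays polynomially in the input length or decays extremely slowly along a subsequence. The second is a way to spell any input reliably with two matrices close to the identity. The third is a network that turns the decay rate of the error into ergodicity or its failure.

The contributions are as follows.

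- Under assumptions **(A1)**–**(A2)** below, we classify all pairs of step sizes: ergodicity of (1) under arbitrary switching is either a graph property or $\Pi_2^0$-complete. In the second case we locate, up to an absolute constant factor, the number of agents at which undecidability begins (Theorems 3 and 9).
- For the single step size $\frac14(t+1)^{-\gamma}$, $1/2<\gamma<1$, we find the exact range of polynomial growth of the connectivity intervals for which the problem is undecidable (Theorem 11).

Section II formulates the problem, and Section III treats the decidable cases. Section IV embeds an automaton in a network, and Section V proves undecidability. Section VI considers mean square consensus, and Section VII concludes.

Throughout, intervals are sets of consecutive integers. For an interval $J$, write $a(J)=\sum_{t\in J}a_t$, and define $b(J)$ likewise. The $(i,j)$th element of a matrix $M$ is $M(i,j)$, and the length of a word $w$ is $|w|$. We use $c,c_0,c_1,\dots$ for positive constants, and $c$ may change from place to place.

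## II. Consensus Algorithm With Two Step Sizes

We call an $n\times n$ matrix $B$, $n\ge2$, a *generator* if $I+B$ is stochastic. Its digraph has an edge from $j$ to $i\ne j$ when $B(i,j)>0$. The digraph contains a spanning tree if some node has a directed path to every other node.

### A. Consensus Networks

A *network* with $m$ modes is a list $(B_0,\dots,B_{m-1};C)$ of generators with rational entries. Given a switching sequence $\sigma_t\in\{0,\dots,m-1\}$, define $M_t$ by (1) and set $\Phi_{T,t}=M_{T-1}\cdots M_t$. For a stochastic matrix $P$, let

$$\tau(P)=\tfrac12\max_{i,j}\sum_l|P(i,l)-P(j,l)|.$$

This coefficient is submultiplicative, and $\tau(P)\le1-c$ if all entries of some column of $P$ are at least $c$ [17].

*Definition 1:* The backward products are *ergodic* if $\lim_{T\to\infty}\tau(\Phi_{T,t_0})=0$ for every $t_0\ge0$. A network is a *consensus network* if this holds for every switching sequence. ♢

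Ergodicity is equivalent to convergence of (1) to consensus from every initial time and state [10], [17].

We will use a probabilistic reading of the products. A *particle* performs the steps $T-1,T-2,\dots,t_0$, in this order. At step $t$ it makes a *strong move* according to $I+B_{\sigma_t}$ with probability $a_t$, a *weak move* according to $I+C$ with probability $b_t$, and no move otherwise. The types of the moves are independent. Then $\Phi_{T,t_0}(i,j)$ is the probability that a particle started at $i$ ends at $j$.

### B. Main Assumptions

**(A1)** $0<b_t\le a_t\le1/4$, $\sum_ta_t=\infty$, and $\epsilon_t:=b_t/a_t$ is non-increasing. ♢

**(A2)** The numbers $a_t,b_t$ can be computed from $t$ to any prescribed precision. ♢

*Definition 2:* The *separation order* $k^*$ is the least integer $k\ge1$ such that $\sum_ta_t\epsilon_t^k<\infty$. If there is none, $k^*=\infty$. ♢

Thus $k^*=1$ means $\sum b_t<\infty$. For

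$$a_t=\tfrac14(t+1)^{-\gamma},\qquad b_t=\tfrac14(t+1)^{-\gamma'} \tag{2}$$

with $0\le\gamma<\gamma'\le1$, we have $k^*=\lfloor(1-\gamma)/(\gamma'-\gamma)\rfloor+1\ge2$.

### C. Notions From Computability

The step sizes are fixed, and the input of the decision problem is the network. A set is in $\Pi_2^0$ if membership of $z$ can be written as $\forall i\,\exists j\,R(z,i,j)$ with $R$ decidable. It is $\Pi_2^0$-*hard* if every $\Pi_2^0$ set reduces to it by a computable map, and $\Pi_2^0$-*complete* if it also belongs to $\Pi_2^0$. Neither a $\Pi_2^0$-hard set nor its complement is recursively enumerable.

Let $\varphi_1,\varphi_2,\dots$ be a standard enumeration of the partial computable functions. We use two classical facts [15].

- The set $\{z:\varphi_z\text{ is total}\}$ is $\Pi_2^0$-complete.
- (Recursion theorem.) For every partial computable $\psi$ there is a total computable map $z\mapsto e(z)$ with $\varphi_{e(z)}=\psi(z,e(z),\cdot)$.

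## III. Cases Settled by a Graph Test

The next theorem follows from a standard path argument (cf. [13], [17]). It supplies the decidable side of the classification.

*Theorem 3:* Assume **(A1)**.

i) If $k^*=1$, a network is a consensus network if and only if the digraph of each $B_\sigma$ contains a spanning tree.

ii) If $2\le n\le k^*$, a network with $n$ agents is a consensus network if and only if the digraph of each $B_\sigma+C$ contains a spanning tree.

*Proof:* Necessity—Suppose the condition fails for mode $\sigma$, and use this mode at all times. The relevant generator has two disjoint nonempty closed sets of nodes. In case ii), a particle cannot leave either set. In case i), it leaves with probability at most $\sum_{t\ge t_0}b_t$, which is below $1/4$ for large $t_0$. In both cases $\tau(\Phi_{T,t_0})\ge1/2$ for all $T$.

Sufficiency—Cut time into consecutive intervals $J$ with $2mn\le a(J)\le2mn+1$. In each $J$ the steps of some mode $\sigma$ have total $a$-mass at least $2n$. They can therefore be split into $n-1$ successive groups, each of mass at least one.

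Put $\epsilon=1$ in case i). In case ii), let $\epsilon$ be the value of $\epsilon_t$ at the start of the next interval $J'$. Let $\beta\in(0,1]$ be a lower bound for the positive entries of the generators. From any node, the particle can reach the root of the spanning tree in at most $n-1$ transitions. Each of them has probability at least $\beta\epsilon a_t$ at any step $t\in J$ of mode $\sigma$. At every step, the particle stays in place with probability at least $1-2a_t\ge\exp(-4a_t)$.

Let the particle make its $l$th transition in the $l$th group and stay in place otherwise. This shows that the product over $J$ has a column bounded below by

$$(\beta\epsilon)^{n-1}\exp(-4a(J))\ge c\,\epsilon^{n-1}.$$

It remains to see that these bounds have an infinite sum over the intervals. This is clear in case i). In case ii) it follows from $\sum_{t\in J'}a_t\epsilon_t^{n-1}\le(2mn+1)\epsilon^{n-1}$ and $n-1<k^*$. □

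## IV. Embedding an Automaton in a Network

### A. Verifiers

*Definition 4:* A *verifier* consists of a finite state set $V$, an alphabet $\Sigma=\{1,\dots,s\}$, and a rational stochastic matrix on $V$ for each letter. It has an initial state $v_{\rm in}$, which can be left only on the letter $s$, and a different, absorbing state $v_{\rm acc}$. ♢

Let $p(\mathbf w)$ be the probability that the word $\mathbf w$ leads from $v_{\rm in}$ to $v_{\rm acc}$. Define the least error on inputs of length at most $T$ by

$$\eta(T)=\min_{|\mathbf w|\le T}\,[1-p(\mathbf w)].$$

A word is *proper* if it begins with $s$ and contains no other $s$.

*Theorem 5:* There exist $V$, $\Sigma$, fixed zero patterns for the matrices, and $\nu\in(0,1)$ with the following property. Let $F:\mathbb N\to\mathbb R$ be computable with $F(T)\to\infty$. From any index $z$ one can compute a verifier with these data such that:

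a) if $\varphi_z$ is total, then $\limsup_{T\to\infty}F(T)\eta(T)^k=\infty$ for every $k\ge1$;

b) if $\varphi_z$ is not total, then

$$\text{for every large real }T\text{, some proper }\mathbf w\text{ has }|\mathbf w|\le T\text{ and }1-p(\mathbf w)\le T^{-\nu}. \tag{3}$$

*Proof:* See Appendix A. □

### B. Spelling Words With Two Modes

A particle sees the mode $\sigma_t\in\{0,1\}$ only when it makes a strong move. It therefore reads a random subsequence of the switching sequence, and we need a code that tolerates this.

The *decoder* is a deterministic automaton with states $(u,v)\in\{0,\dots,s\}\times\{0,1,2\}$.

- On bit 1, it replaces $v$ by $\min\{v+1,2\}$.
- On bit 0 with $v=2$, it moves to $(\min\{u+1,s\},0)$.
- On bit 0 with $v=1$, it outputs the letter $u$ (nothing if $u=0$) and moves to $(0,0)$.
- On bit 0 with $v=0$, it does nothing.

A *count block* is a string $1^i0^j$ with $i\ge2$ and $j\ge1$. A *send block* is a string that contains a 1, has no two consecutive 1s, and ends with 0. A *code* of the letter $x$ consists of $x$ count blocks followed by a send block. A code of a word is a concatenation of codes of its letters.

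*Lemma 6:* Let $\mathbf w'$ and $\mathbf w$ be proper. Suppose the decoder starts at $(0,0)$ and reads a suffix of a code of $\mathbf w'$ followed by a code of $\mathbf w$. Then the verifier accepts the output with probability at least $\min\{p(\mathbf w'),p(\mathbf w)\}$.

*Proof:* Started at $(0,0)$, the decoder turns a code of $x$ into the output $x$ and returns to $(0,0)$. On a suffix of this code it also returns to $(0,0)$, and it outputs either nothing or one letter not exceeding $x$. Indeed, a truncated count block raises $u$ by at most one, and an isolated 1 causes no output when $u=0$.

If the suffix of the code of $\mathbf w'$ produces the letter $s$, it therefore produces all of $\mathbf w'$. Otherwise the verifier is still at $v_{\rm in}$ when $\mathbf w$ begins. □

### C. The Network

Fix a verifier, an integer $k\ge2$, and $n\ge6k(s+1)|V|$. The $n$ nodes form two *wings* and a *hub*.

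- Level 0 of each wing contains one *home* node.
- For $1\le j\le k-1$, level $j$ of each wing is a copy of $(V\setminus\{v_{\rm acc}\})\times\{0,\dots,s\}\times\{0,1,2\}$. Its *entry node* is $(v_{\rm in},0,0)$.
- The hub is the only node of level $k$. It is the entry node of that level for both wings.

Any remaining nodes are added to level 0 of the first wing.

For $\sigma\in\{0,1\}$, the stochastic matrix $I+B_\sigma$ fixes the hub and the nodes of level 0. On the other levels it feeds the bit $\sigma$ to the decoder, and the output, if any, to the verifier. A transition to $v_{\rm acc}$ is redirected to the home node of the wing. All other transitions preserve the level and the wing.

The *parent* of a node of level $j<k$ is the entry node of level $j+1$ in its wing. Joining each node to its parent gives an undirected tree. Let $C$ be the symmetric generator with weight $1/n$ on each edge of this tree. We denote the network $(B_0,B_1;C)$ by $\mathcal N_k$.

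Let $U$ be the 0–1 stochastic matrix that sends each node to its parent and fixes the hub. Since $I+C\ge U/n$ entrywise,

$$I+C=\tfrac1nU+(1-\tfrac1n)U'$$

for a stochastic matrix $U'$. Accordingly we split weak moves into *up moves*, of probability $b_t/n$, and *side moves*. Only an up move can raise the level, and it raises it by at most one. Only an up move can take the particle out of a node of level 0.

Each up move below the hub thus starts a fresh run of the verifier, and acceptance sends the particle home. The two wings communicate only through the hub.

### D. Ergodicity and the Error of the Verifier

The next two propositions require only $0\le a_t,b_t\le1/4$.

*Proposition 7:* If $\limsup_{T\to\infty}\eta(T)^k\sum_{t<T}b_t=\infty$, then $\mathcal N_k$ is a consensus network.

*Proof:* Fix a switching sequence and $t_0<T$. Cut $[t_0,T)$ into consecutive intervals $J$ with $1\le b(J)\le5/4$, apart from a remainder, and collect them in groups of $k$. The number of complete groups is

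$$N_T\ge\tfrac4{5k}\,b([t_0,T))-2.$$

The probability that $J$ contains exactly one weak move, and that this is an up move, equals

$$\sum_{t\in J}\frac{b_t}n\prod_{t'\in J\setminus\{t\}}(1-b_{t'})\ge\frac{\exp(-5/2)}n.$$

Condition on the types of all moves in a group, and suppose this event occurs in each of its $k$ intervals. The first up move takes the particle to an entry node, wherever it started.

Between two successive up moves, a particle below the hub runs the verifier from $v_{\rm in}$. The input is determined by the conditioning and has length at most $T$. So the particle keeps its level with probability at least $\eta(T)$. Strong moves and up moves fix the hub. Hence the particle ends the group at the hub with conditional probability at least $\eta(T)^k$.

The hub column of the product over a group is therefore at least $c\,\eta(T)^k$, where $c=(\exp(-5/2)/n)^k$. Thus

$$\tau(\Phi_{T,t_0})\le\exp\left(-c\,\eta(T)^kN_T\right).$$

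The right side tends to zero along a subsequence, and the left side is non-increasing in $T$. □

*Remark:* A constant string of bits produces no output from an entry node. The same proof, with 1 in place of $\eta(T)$, shows that each mode alone gives ergodic products whenever $\sum b_t=\infty$. In that case any failure of consensus in $\mathcal N_k$ is caused by switching. ♢

*Proposition 8:* Let $J_1,J_2,\dots$ be consecutive finite intervals covering all large times. Suppose that there are numbers $0<L_1\le L_2\le\cdots$ and $c_0,q>0$ with

$$a(J_l)\ge L_l,\qquad b(J_l)\le c_0/L_l,\qquad\sum_lL_l^{-q}<\infty. \tag{4}$$

If the verifier satisfies (3) and $k\ge1+7q/\nu$, then $\mathcal N_k$ is not a consensus network.

*Proof:* See Appendix B. □

## V. Undecidability of Ergodicity

In this section $K$ denotes a sufficiently large absolute constant.

### A. Two Step Sizes

*Theorem 9:* Assume **(A1)**–**(A2)** and $2\le k^*<\infty$, and fix $n\ge Kk^*$. The set of consensus networks with $n$ agents and two modes is $\Pi_2^0$-complete. It remains so when $C$ and the digraphs of $B_0,B_1$ are suitably fixed, with $C$ symmetric and its graph a tree on all $n$ nodes.

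*Proof:* Membership—For fixed $t_0$, the function $\tau(\Phi_{T,t_0})$ is continuous on the compact space of switching sequences and is non-increasing in $T$. By Dini's theorem, a network is a consensus network if and only if

$$\forall t_0\ge0\ \ \forall i\ge1\ \ \exists T>t_0:\quad\max_{\sigma_{t_0},\dots,\sigma_{T-1}}\tau(\Phi_{T,t_0})<1/i.$$

By **(A2)**, the strict inequality can be confirmed by a finite computation whenever it holds. So the condition is in $\Pi_2^0$, for any number of agents and modes.

Hardness—Put $t_1=0$ and $L_l=\epsilon_{t_l}^{-1/2}\ge1$. Let $J_l=[t_l,t_{l+1})$ be the shortest interval starting at $t_l$ with $a(J_l)\ge L_l$. By **(A1)**, $L_l$ is non-decreasing, and

$$b(J_l)\le\epsilon_{t_l}\left(L_l+\tfrac14\right)\le\frac2{L_l},\qquad L_{l+1}^{-2k^*}=\epsilon_{t_{l+1}}^{k^*}\le\sum_{t\in J_l}a_t\epsilon_t^{k^*}.$$

So (4) holds with $q=2k^*$. Take $k=\lceil1+14k^*/\nu\rceil$. Since $V$, $s$ and $\nu$ are absolute, $n\ge Kk^*$ nodes suffice to build $\mathcal N_k$.

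Because $k^*\ge2$, the computable function $F(T)=\sum_{t<T}b_t$ tends to infinity. Given $z$, compute the verifier of Theorem 5 and its network $\mathcal N_k$. By Propositions 7 and 8, this is a consensus network if and only if $\varphi_z$ is total. Neither $C$ nor the digraphs depend on $z$. □

Theorems 3 and 9 cover every pair of step sizes satisfying **(A1)**–**(A2)**. When $2\le k^*<\infty$, the problem is a graph test for $n\le k^*$ and is undecidable for $n\ge Kk^*$. This applies to (2) for all rational $0\le\gamma<\gamma'\le1$.

*Remark:* In Theorem 9 the digraph of every $M_t$ is strongly connected. If $B_0$ and $B_1$ also had zero column sums, the products would always be ergodic by [18], since every cut has infinite flow. The difficulty thus arises when double stochasticity and compatibility are both dropped. ♢

The range of admissible exponents cannot be approximated either.

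*Corollary 10:* Fix $0\le\gamma<\gamma_0\le1$ and consider (2). No algorithm can distinguish networks that are consensus networks for every $\gamma'\in[\gamma,1]$ from networks that are consensus networks for no $\gamma'\in[\gamma_0,1]$.

*Proof:* Use the preceding reduction with $F(T)=\log(1+T)$ and with the value of $k$ chosen for $\gamma'=\gamma_0$. For $\gamma'\le1$ we have $\sum_{t<T}b_t\ge F(T)/4$, so Proposition 7 applies when $\varphi_z$ is total. The separation order is non-increasing in $\gamma'$, so Proposition 8 applies for every $\gamma'\in[\gamma_0,1]$ when $\varphi_z$ is not total. □

### B. One Step Size and Growing Connectivity Intervals

We now return to the synchronous algorithm of [10] without delay:

$$M_t=I+a_tB_{\sigma_t},\qquad a_t=\tfrac14(t+1)^{-\gamma},\qquad\tfrac12<\gamma<1. \tag{5}$$

The input is a list of rational generators $B_0,\dots,B_{m-1}$ whose digraphs have a strongly connected union.

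For $\kappa\ge0$, call a switching sequence *$\kappa$-connected* if there are times $0=T_0<T_1<\cdots$ such that the union of the digraphs used on each $[T_i,T_{i+1})$ is strongly connected and

$$\sup_i\,(T_{i+1}-T_i)/(1+T_i)^\kappa<\infty.$$

Let $\mathrm P(\kappa)$ be the property that every $\kappa$-connected sequence gives ergodic backward products. By [10, Th. 11], $\mathrm P(0)$ holds for every input.

*Theorem 11:* Consider (5).

i) If $0<\kappa\le1-\gamma$, then $\mathrm P(\kappa)$ is $\Pi_2^0$-hard, already for three modes on fixed digraphs with any fixed $n\ge K/\kappa$.

ii) If $\kappa>1-\gamma$, then $\mathrm P(\kappa)$ holds if and only if the digraph of each $B_\sigma$ contains a spanning tree.

*Proof:* i) Build $\mathcal N_k$ from $z$ with $F(T)=\log(1+T)$ and $k=\lceil1+28/(\kappa\nu)\rceil$. Take $B_2=C$ as the third mode. Then (5) has the form (1) with step sizes

$$a'_t=a_t1_{\{\sigma_t\ne2\}},\qquad b'_t=a_t1_{\{\sigma_t=2\}}.$$

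Suppose $\varphi_z$ is total and the switching is $\kappa$-connected. The hub has no neighbor in modes 0 and 1, so mode 2 occurs in every $[T_i,T_{i+1})$. The ratios $(1+T_{i+1})/(1+T_i)$ are bounded, and $-\gamma\ge\kappa-1$. Hence

$$b'([T_i,T_{i+1}))\ge c_1(1+T_i)^{\kappa-1}\ge c_2\frac{T_{i+1}-T_i}{1+T_i}\ge c_2\log\frac{1+T_{i+1}}{1+T_i}.$$

So $\sum_{t<T}b'_t\ge cF(T)$ for large $T$, and Proposition 7 gives ergodicity.

Suppose $\varphi_z$ is not total. Use mode 2 exactly at the times $T_0=0$, $T_{i+1}=T_i+\lceil(1+T_i)^\kappa\rceil$. The sequence is then $\kappa$-connected, whatever modes are used at other times. For a large $t_1$, let

$$t_{l+1}=t_l+\lceil t_l^{\gamma+\kappa/2}\rceil,\qquad J_l=[t_l,t_{l+1}).$$

Since $\gamma+\kappa/2<1$, we have $a(J_l)\sim t_l^{\kappa/2}/4$. Mode 2 occurs $O(t_l^{\gamma-\kappa/2})$ times in $J_l$, so $b'(J_l)=O(t_l^{-\kappa/2})$. As $t_l\ge l$, condition (4) holds for $a',b'$ with $L_l=t_l^{\kappa/2}/8$ and $q=4/\kappa$. Proposition 8 supplies modes for the remaining times that make the products nonergodic.

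ii) Sufficiency is Theorem 3-i) with $C=0$ and $b_t=2^{-t}a_t$. For necessity we may decrease $\kappa$ and assume $1-\gamma<\kappa<1$. Suppose the digraph of $B_\sigma$ has no spanning tree, and put

$$T_{i+1}=T_i+m+\lceil(1+T_i)^\kappa\rceil.$$

Use every mode once at the start of each interval, and mode $\sigma$ at all other times. Since $T_i\ge c\,i^{1/(1-\kappa)}$ and $\gamma/(1-\kappa)>1$, the steps with $\sigma_t\ne\sigma$ have finite total mass. The closed set argument of Theorem 3 shows that ergodicity fails. □

## VI. Mean Square Consensus

Consider, for a deterministic switching sequence,

$$X_{t+1}=M_tX_t+a_tW_t, \tag{6}$$

where the $W_t$ are independent, $EW_t=0$ and $\sup_tE\|W_t\|^2<\infty$. Mean square consensus means that all components of $X_t$ converge in $L_2$ to one random variable. If $\sum a_t^2<\infty$, then [10, Th. 3] states that (6) achieves mean square consensus from every initial time and every square integrable initial state if and only if the backward products are ergodic. This gives the following corollary.

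*Corollary 12:* If $\sum a_t^2<\infty$, Theorems 3, 9 and 11 remain true when ergodicity is replaced by mean square consensus of (6) from all such initial conditions. □

*Remark:* The approach of [10] was motivated by the lack of quadratic Lyapunov functions. In the undecidable cases, no richer class of checkable certificates can be complete. Suppose a class has finite descriptions and an algorithmic validity test, and that a valid certificate implies consensus. The networks it certifies form a recursively enumerable set, so some consensus network has no certificate. The same argument applies to certificates that consensus fails. ♢

## VII. Concluding Remarks

The ergodic theorems of [10] admit no complete algorithmic extension in either of two natural directions. Ergodicity becomes undecidable if the step size exponents of two classes of links differ by any amount, with both step sizes nonsummable. For $1/2<\gamma<1$, it also becomes undecidable if the connectivity intervals grow like an arbitrarily small power of time. Compatibility and bounded intervals thus mark, on the polynomial scale, where a general criterion ceases to exist.

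The constant $K$ comes from a universal machine, and we have not tried to make it small. Our results concern worst case switching and do not address a given random switching law. It would be interesting to find the least number of agents for which the problem is undecidable.

## Appendix A
## Proof of Theorem 5

A counter machine has a finite control and $r\ge2$ nonnegative counters. The control state and the set of zero counters determine the next state and an increment in $\{-1,0,1\}$ for each counter. Such machines compute all partial computable functions [12].

We may therefore fix a machine $\mathcal U$ that never halts and behaves as follows. Started with $e\ge1$ in its first counter and zero in the others, it runs through phases $j=0,1,2,\dots$. In phase $j$ it computes $\varphi_e(j)$. If the computation ends, it counts the result down to zero and starts phase $j+1$. The parity of $j$ is stored in the control, and the states of even phases are called *green*.

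Write a configuration with state $g_j$ and counter values $d_{j1},\dots,d_{jr}$ as the word

$$y_j=g_j\,\mathsf x_1^{d_{j1}}\cdots\mathsf x_r^{d_{jr}}.$$

A *history* of $e$ is the concatenation $y_0\cdots y_h$ of the first $h+1$ configurations, with a bar on the last state letter $g_h$. It is a *certificate* if $g_h$ is green.

*Lemma A.1:* For each computable $G:\mathbb N\to\mathbb N$ there is a computable map $z\mapsto e$ such that:

a) if $\varphi_z$ is total, there are infinitely many $\ell$ for which $e$ has no certificate with length in $(\ell,G(\ell)]$;

b) otherwise, for every large real $x$, $e$ has a certificate with length in $[x/2,x]$.

*Proof:* Let $\Lambda(e,j)$ be the length of the history of $e$ that ends with the last configuration of phase $2j$. This is a partial computable function. The recursion theorem gives $e=e(z)$ with

$$\varphi_e(2j)=\varphi_z(j),\qquad\varphi_e(2j+1)=G(\Lambda(e,j)).$$

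If phase $2j$ ends, then $\ell=\Lambda(e,j)$ is defined. Phase $2j+1$ then also ends, after at least $G(\ell)$ configurations, none of them green. So every certificate longer than $\ell$ is longer than $G(\ell)$. If $\varphi_z$ is total, this happens for every $j$, which proves a).

Otherwise the machine stays in an even phase forever, and every long history is a certificate. For $h\ge r$ we have $|y_{h+1}|\le|y_h|+r\le|y_0\cdots y_h|$. The lengths of successive histories thus at most double, which proves b). □

Call a word *well formed* if it has the shape $y_0\cdots y_h$, with arbitrary counter values and a bar on $g_h$ only, and if:

- $g_0$ is the initial state and $g_h$ is green;
- each $g_j$, $j\ge1$, is the next state prescribed by $y_{j-1}$.

A finite automaton independent of $e$ can check these conditions.

*Lemma A.2:* There are two finite memory randomized tests, A and R, that read a word once and never pass an ill formed word. A well formed word $w$ passes A with probability $\pi(w)=2^{-e-r|w|}$ and passes R with probability $\pi(w)H(w)$. Here $H(w)=1$ if $w$ is a certificate of $e$, and $H(w)\ge5/4$ otherwise.

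*Proof:* Test A tosses a coin of success probability $2^{-r}$ for each letter, and one more coin of success probability $2^{-e}$ at the first letter. It passes a well formed word if all coins succeed.

For test R, let $\Delta_i(y)$ be the increment of counter $i$ prescribed by configuration $y$. Define

$$D_{0i}=d_{0i}-e1_{\{i=1\}},\qquad D_{ji}=d_{ji}-d_{j-1,i}-\Delta_i(y_{j-1})\quad(1\le j\le h).$$

A well formed word is a certificate exactly when all these integers vanish. Therefore

$$H(w):=\prod_{j,i}\frac{2^{D_{ji}}+2^{-D_{ji}}}2=E\,2^{\sum_{j,i}\xi_{ji}D_{ji}}$$

has the stated values, where the $\xi_{ji}$ are independent uniform signs. With $\xi_{h+1,i}=0$,

$$\sum_{j,i}\xi_{ji}D_{ji}=-\xi_{01}e+\sum_{j=0}^h\sum_i(\xi_{ji}-\xi_{j+1,i})d_{ji}-\sum_{j=1}^h\sum_i\xi_{ji}\Delta_i(y_{j-1}). \tag{A.1}$$

Assign an exponent to each letter of $w$: zero to $g_0$, $-\sum_i\xi_{ji}\Delta_i(y_{j-1})$ to $g_j$ for $j\ge1$, and $\xi_{ji}-\xi_{j+1,i}$ to each $\mathsf x_i$ in $y_j$. All exponents lie in $[-r,r]$. They can be generated with finite memory, because only two consecutive sign vectors are needed and the bar announces the last configuration.

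Test R tosses a coin of success probability $2^{x-r}$ for each letter of exponent $x$. At the first letter it tosses one more coin, of success probability $2^{-(1+\xi_{01})e}$. It passes a well formed word if all coins succeed. By (A.1), this has probability $\pi(w)H(w)$. □

*Proof of Theorem 5:* Step 1) (The verifier) The alphabet consists of the letters used in histories, three separators $\#_1,\#_2,\#_3$, and a start letter, which receives the largest number $s$.

The verifier waits for the start letter and parses the rest of its input as follows. An *item* is a word of history letters, closed by $\#_1$. A *trial* is a nonempty sequence of items, closed by $\#_2$. A *match* is a nonempty sequence of trials, closed by $\#_3$. A violation of this format causes rejection. Acceptance and rejection are final. Using independent coins, the verifier applies three rules.

1. On each item it runs test A with probability $5/9$ and test R with probability $4/9$. The outcome of a trial is the name of the first test passed in it, and is void if none is passed.
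2. At the end of a match, it accepts if all trials had outcome A and rejects if all had outcome R. Otherwise it continues.
3. For each letter of an item it tosses a *penalty* coin of success probability $2^{-(r+3)}$. It rejects at the closing $\#_1$ if all these coins succeed.

The state set and alphabet do not depend on $e$. The parameter enters only through coins of probability $2^{-e}$ and $4^{-e}$. So the matrices are rational and computable from $e$, and their zero patterns are the same for all $e\ge1$.

Choose a computable $G$ with $F(G(\ell))\ge2^{\ell^2}$, and obtain $e$ from $z$ by Lemma A.1.

Step 2) (Proof of a)) Ignore rule 3 for the moment. For an item that is not a certificate, running and passing R is at least as likely as running and passing A, since $\frac49\cdot\frac54=\frac59$. In a trial without certificates, outcome R is therefore at least as likely as outcome A. In a match without certificates, rejection is then at least as likely as acceptance. Summing over matches shows that an input without certificates is accepted with probability at most $1/2$. Rule 3 can only lower this probability.

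Now let $\ell$ be as in Lemma A.1-a), and let $|\mathbf w|\le G(\ell)$. If some item of $\mathbf w$ is a certificate, the first such item has length at most $\ell$. With probability at least $1/2$, the verifier has not accepted before this item. Independently, all penalty coins of the item succeed with probability at least $2^{-(r+3)\ell}$. Consequently

$$\eta(G(\ell))\ge2^{-(r+3)\ell-1}$$

for infinitely many $\ell$. Since $F(G(\ell))\ge2^{\ell^2}$, assertion a) follows.

Step 3) (Proof of b)) Let $w$ be a certificate of length $\ell$. Put $N=3\cdot2^{e+r\ell}$ and consider the proper word

$$\mathbf w=s\,\Big(\big((w\,\#_1)^N\#_2\big)^\ell\#_3\Big)^{\ell2^\ell}.$$

For fixed $e$ and large $\ell$, we have $|\mathbf w|\le2^{(r+2)\ell}$.

A trial is void with probability at most $\exp(-3)<1/10$. Its outcome probabilities thus satisfy $p_A\ge1/2$ and $p_R=\frac45p_A$. Rule 2 therefore rejects with probability at most $(4/5)^\ell$. It leaves the input undecided with probability at most $(1-2^{-\ell})^{\ell2^\ell}\le\exp(-\ell)$. Rule 3 rejects with probability at most $|\mathbf w|2^{-(r+3)\ell}\le2^{-\ell}$. Since $4/5<2^{-1/4}$, we get $1-p(\mathbf w)\le2^{-\ell/4}$ for large $\ell$.

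Given a large $T$, apply Lemma A.1-b) with $x=(\log_2T)/(r+2)$. This yields (3) with $\nu=1/(8(r+2))$. □

## Appendix B
## Proof of Proposition 8

*Lemma B.1:* Let $0\le a_t\le1/4$, let $L$ be large, and let $J$ be an interval with $a(J)\ge L$. Let $\mathbf w$ be a nonempty word with $|\mathbf w|\le L^{1/7}$. There are bits $\sigma_t$, $t\in J$, with the following property. If each $\sigma_t$ is retained independently with a probability in $[a_t,2a_t]$, then the retained bits, read in decreasing order of $t$, form a code of $\mathbf w$ with probability $1-O(L^{-1/7})$. The constants depend only on $s$.

*Proof:* Put $\lambda=L^{1/7}$ and fill $J$ from its upper end. A *hold* is a shortest run of steps of $a$-mass at least $\lambda$, all carrying the same bit. A *pulse* is a shortest run of $a$-mass at least $\lambda^{-3}$, all carrying the bit 1.

For a count block, use two holds of 1 followed by a hold of 0. For a send block, use pulses, each followed by a hold of 0, until the pulses have total mass at least $\lambda$. This takes at most $\lambda^4+1$ pulses, of total mass at most $\lambda+1$.

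The whole word needs $O(\lambda^5)$ holds and mass $O(\lambda^6)$, so it fits in $J$. Fill the rest of $J$ with zeros. The retained bits form a code of $\mathbf w$ unless one of the following events occurs.

- Some hold retains no bit. This has probability $O(\lambda^5\exp(-\lambda))$.
- In some send block no pulse retains a bit. This has probability at most $\lambda\exp(-\lambda)$.
- Some pulse retains at least two bits.

To bound the last event, consider a pulse of mass $\mu$. Without its final step, it has mass less than $\lambda^{-3}$. A union bound over pairs of steps shows that it retains at least two bits with probability at most $4\lambda^{-3}\mu$. The sum over all pulses is at most $4\lambda^{-3}\lambda(\lambda+1)=O(1/\lambda)$. □

*Proof of Proposition 8:* Put $\delta=\nu/7$. By (4), $L_l\to\infty$. For each large $l$, use (3) to choose a proper word $\mathbf w_l$ with

$$|\mathbf w_l|\le L_l^{1/7},\qquad1-p(\mathbf w_l)\le L_l^{-\delta}.$$

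Define the switching on $J_l$ by Lemma B.1, and arbitrarily at earlier times. We draw the types of the moves for all $t\ge0$ at once. Below, $l$ is always large.

Step 1) (One run of the verifier) For $t<t'$, start a particle at an entry node other than the hub and let it perform the steps $t'-1,\dots,t+1$. Condition on none of them being an up move. Let $f(t,t')$ be the maximum, over these entry nodes, of the probability that the particle does not end on level 0. Put $f(t,\infty)=0$.

Under this conditioning the steps remain independent. A strong move has probability in $[a_t,2a_t]$, and a side move has probability at most $b_t$.

Suppose $t\in J_l$ and $t'\in J_{l'}$ with $l'\ge l+2$. The particle first traverses the part of $J_{l'}$ below $t'$, and then all of $J_{l'-1}$. By (4), a side move occurs during these steps with probability $O(1/L_l)$. By Lemma B.1, except with probability $O(L_l^{-1/7})$, the strong moves read a suffix of a code of $\mathbf w_{l'}$ followed by a code of $\mathbf w_{l'-1}$. To apply the lemma to $J_{l'}$, we complete it with fictitious independent steps.

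Outside these exceptional events, Lemma 6 shows that the particle goes home with probability at least $1-L_l^{-\delta}$. It then stays there, since there is no up move. Hence $f(t,t')\le c_1L_l^{-\delta}$.

Let $t^+$ be the least time greater than $t$ that carries an up move, or $\infty$ if there is none. The probability that $t^+\in J_l\cup J_{l+1}$ is at most $2c_0/L_l$. Since $L_l$ is non-decreasing, we obtain

$$Ef(t,t^+)\le c_2L_l^{-\delta}\qquad\text{for all }t\ge\min J_l. \tag{B.1}$$

Step 2) (Reaching the hub) Start a particle at a home node and let it perform the steps $T-1,\dots,t_0$. Suppose it reaches the hub for the first time at step $t\in J_l$. Then $\theta_0=t$ carries an up move. Put $\theta_i=\theta_{i-1}^+$ for $i\ge1$.

Only up moves raise the level, and each raises it by one. Hence $\theta_{k-1}<T$, and the level just before step $\theta_i$ is at least $k-1-i$. So, for $1\le i\le k-1$, the particle is at an entry node below the hub just after step $\theta_i$, and it is not on level 0 just before step $\theta_{i-1}$.

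Given the times of the up moves, the Markov property bounds the probability of these $k-1$ events by $\prod_{i=1}^{k-1}f(\theta_{i-1},\theta_i)$. Up moves occur independently at different times. We may therefore average over $\theta_{k-1},\dots,\theta_1$ in turn and use (B.1). This gives

$$P(\text{first visit to the hub at step }t)\le b_t\,(c_2L_l^{-\delta})^{k-1}.$$

Step 3) (Separation of the wings) Take $t_0=\min J_{l_0}$. Since $\delta(k-1)\ge q$ and $b(J_l)$ is bounded, the particle visits the hub with probability at most $c_3\sum_{l\ge l_0}L_l^{-q}$. For large $l_0$ this is at most $1/4$, uniformly in $T$.

The row of $\Phi_{T,t_0}$ belonging to either home node therefore has mass at least $3/4$ in its own wing. Hence $\tau(\Phi_{T,t_0})\ge1/2$ for all $T>t_0$. □

## Appendix C
## Analysis of the Example

Node 5 is absorbing for the particle. A weak move sends node 1 to node 2 and every other node to node 5.

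*Case $\alpha\ge1/2$.* Condition on the times of the weak moves. Start a particle at node 2, and let $p_i$ be its probability of being at node $i$. Until the next weak move, every mode preserves the inequalities $p_3\le p_4$ and $p_1\le p_5$. So $p_1\le1/2$.

Thus, from any state, two successive weak moves leave the particle at node 5 with probability at least $1/2$. Since $\sum b_t=\infty$, the number of weak moves in $[t_0,T)$ tends to infinity with probability one. Ergodicity follows.

*Case $\alpha<1/2$.* On $[2^j,2^{j+1})$, put $\lambda=j/10$. Fill this interval from its upper end with cycles of four holds, of modes $1,0,1,2$ in that order. Each hold is a shortest run of $a$-mass at least $\lambda$.

Consider a cycle without weak moves that starts in $\{2,3,4\}$, with $j$ large. To reach node 5, the particle must remain at node 4 throughout the third hold. This has probability at most $\exp(-\lambda/2)$. The same bound holds for a particle that enters at node 2 during the cycle.

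On the other hand, the particle is at nodes $2,3,3,1$ after the four holds with probability at least $c\exp(-\alpha\lambda)$. Here we use $\sum a_t^2<\infty$ and $\sum a_tb_t<\infty$ to estimate the third hold.

Let $N=\lceil\exp((\frac14+\frac\alpha2)\lambda)\rceil$. Any $N+2$ cycles have $b$-mass $O(N\lambda2^{-j/4})$. Suppose the particle leaves node 1 at a step with at least $N$ complete cycles of this dyadic interval still ahead of it. It reaches node 5 before returning with probability at most

$$(N+1)\exp(-\lambda/2)+\exp\big(-cN\exp(-\alpha\lambda)\big)+O(N\lambda2^{-j/4})=O(\exp(-c_1j)).$$

The whole dyadic interval has bounded $b$-mass, and the excluded departure times have $b$-mass $O(\exp(-c_1j))$.

Now sum over the time of the last departure from node 1. A particle started at node 1 and run down to time $2^{j_0}$ reaches node 5 with probability $O(\sum_{j\ge j_0}\exp(-c_1j))$, uniformly in its starting time. For large $j_0$ this is less than $1/2$, so the backward products are not ergodic. □
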